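# Data Uniformity Is Optimal in the NTK Regime and Can Be Exponentially Slower Than Random Sampling Beyond It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting evenly spread training data has been proposed as a task-independent way to accelerate gradient descent (GD), including beyond the neural tangent kernel (NTK) regime. We test this principle for inputs on the sphere. In the NTK regime it holds exactly: for every rotation-invariant kernel and at every step, the uniform distribution minimizes the test loss averaged over rotations of the target. Beyond that regime it can fail exponentially. We show that a two-layer analytic network with one trainable gain learns every Lipschitz target from random samples in polynomial time, in any fixed dimension and without label noise. On perfectly uniform data of the same size, the same network needs time $e^{\Omega(n)}$ for a target of frequency $n$. Every deterministic, label-blind selection rule has such a target. On the circle, the training time on $N$ random samples is proportional to $N$ up to factors polynomial in $n$, so training slows down as the sample approaches uniformity. The main tool is a rigidity lemma: once all other samples are fixed, there is essentially only one location at which the last sample can remain unfitted while GD stalls.

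## 1 Introduction

A rule for selecting training data is most useful when it does not depend on the task. Wang and Gu (2025) proposed such a rule: make the data uniform by greedily maximizing the minimum pairwise distance $h_{\min}$. They supported it with fine-tuning experiments and a convergence framework for analytic networks beyond the NTK regime. In that framework, the rate in an upper bound on the loss deteriorates as $h_{\min}\to0$.

A worse upper bound does not imply slower training. To evaluate the principle, one needs an upper bound on the training time for one dataset and a lower bound for another, with the same network and target. We therefore ask whether uniform data is actually faster, and whether the answer survives feature learning.

In this paper, we show that the two regimes give opposite answers.

- **In the NTK regime, uniformity is optimal.** After averaging over rotations of the target, no dataset or reweighting beats the uniform distribution at any step (Theorem 1).
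- **Uniform data can stall analytic networks.** If the labels are orthogonal to polynomials of degree less than $n$, GD barely moves for time $e^{\Omega(n)}$. No lazy-training assumption is needed (Theorem 2).
- **Random data gives polynomial training time for every target.** For a two-layer network with a trainable gain, GD fits any bounded labels on independent samples. It also generalizes when the target is Lipschitz (Theorem 3).
- **The gap is exponential.** Our main result separates random sampling from uniform selection, and from every deterministic label-blind rule (Theorem 4). On the circle, we also find the sharp dependence of the training time on the sample size (Theorem 5).

For this network and a target of frequency $n$, the learning times are as follows.

| | Uniform data | Random data |
|---|---|---|
| Initial NTK | exponential, but optimal | exponential |
| GD on all parameters | exponential | **polynomial** |

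## 2 Related work

**Data Selection.** Farthest-point selection is used for coresets (Sener and Savarese, 2018) and is the rule advocated by Wang and Gu (2025). Wang (2026) develops their convergence framework further, proving convergence to a neighborhood of a stationary point. Empirically, random selection is a strong baseline (Guo et al., 2022). In approximation theory, random points can be as good as optimal ones (Krieg and Sonnleitner, 2024). We show that for the running time of GD they can be exponentially better than uniform ones.

**Spectral Bias.** Basri et al. (2020) study how the input density affects learning speed in the NTK regime. Panigrahi et al. (2020) show that smooth activations give superpolynomially small NTK eigenvalues on low-dimensional data. Their positive results require large dimension or growing depth. Wojtowytsch and E (2020) obtain lower bounds beyond the NTK regime by limiting how fast parameters can move, and Theorem 2 uses the same energy argument. Theorem 1 combines the invariance argument of optimal design (Kiefer, 1974) with a convexity bound in the spirit of Opper and Vivarelli (1999).

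**Distributions That Help Training.** Biased input distributions can make parities and related high-dimensional targets easy (Daniely and Malach, 2020; Cornacchia et al., 2025). Reusing samples also helps for multi-index models (Dandi et al., 2024). In contrast to these works, our separation holds already on the circle, and the sampling distribution is exactly uniform. The only bias is the fluctuation of a finite sample. It plays the role of the perturbation in smoothed analysis (Spielman and Teng, 2004).

**Trainable Gains.** A trainable scalar in front of the preactivations appears in adaptive activations (Jagtap et al., 2020) and in normalization layers (Nguyen and Salazar, 2019). We control it through a conservation law of the kind studied by Du et al. (2018) and Kunin et al. (2021). That law holds on all datasets, so the separation must come from a separate argument about the data.

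## 3 Preliminary

Inputs lie on the unit sphere $\mathbb S\subset\mathbb R^d$, $d\ge2$, with uniform probability measure $\mu$. We write $P_n$ for the polynomials of degree at most $n$ on $\mathbb S$. For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$. On a sample, $\langle u,v\rangle_N=\frac1N\sum_iu_iv_i$. Lipschitz constants refer to Euclidean distance. The constants $C,c>0$ may change from line to line and are absolute unless stated otherwise.

Labels satisfy $|y_i|\le1$. The loss and the algorithm are
$$\mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N\big(y_i-f(\theta;x_i)\big)^2,\qquad \theta^{k+1}=\theta^k-\eta\nabla\mathcal L(\theta^k).$$
We call $\eta k$ the training time. When $y=g(x)$, the empirical measure may be replaced by any probability measure $\nu$. The test loss is $\mathcal R(\theta)=\frac12\int(g-f(\theta;\cdot))^2d\pi$, with $\pi=\mu$ unless stated otherwise.

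### 3.1 Uniform data

**Definition 1 (Design).** A probability measure $\nu$ is a $t$-design if $\int q\,d\nu=\int q\,d\mu$ for all $q\in P_t$. A dataset is a $t$-design if its empirical measure is.

The regular $N$-gon is an $(N-1)$-design and maximizes $h_{\min}$ on the circle. Farthest-point selection from the circle returns it whenever $N$ is a power of two, from any seed, since each step bisects a longest arc.

In general, for every $N\ge C_dt^{d-1}$ there is an $N$-point $t$-design with $h_{\min}\ge c_dN^{-1/(d-1)}$ (Bondarenko et al., 2015). This is the optimal order. A random sample has $h_{\min}$ of order only $N^{-2/(d-1)}$.

### 3.2 Analytic architectures

Let $B$ be the closed ball of radius $1/2$ around $\theta^0$.

**Assumption 1 (Architecture).** We have $f(\theta^0;\cdot)=0$. There are $\beta,M\ge1$ and $c_0>0$ such that, for all $\theta\in B$ and $n\ge1$,
$$\sup_x\|\nabla_\theta f\|\le\beta,\qquad \sup_x\|\nabla^2_\theta f\|\le\beta,\qquad \min_{q\in P_{n-1}}\|f(\theta;\cdot)-q\|_\infty\le Me^{-c_0n}.$$

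Every jointly real-analytic network with zero initial output satisfies this for some constants. Indeed, Cauchy estimates bound the $j$th power of the spherical Laplacian of $f$ by $K^{j+1}(2j)!$ on $B$, for some $K$. The harmonic components of $f$ therefore decay exponentially. This covers the residual networks and transformers of Wang and Gu (2025) with a zero-initialized readout.

### 3.3 A network with a trainable gain

Let $\sigma(t)=\operatorname{erf}(t/\sqrt2)$ and $z=z(x)=(x,1)/\sqrt2$. Consider
$$f(\theta;x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\,\sigma(\gamma\,w_j\cdot z),\qquad\theta=(a,\gamma,w_1,\dots,w_m).\tag{1}$$
We initialize $a=0$ and $\gamma=1$, with independent standard Gaussian $w_j\in\mathbb R^{d+1}$. All parameters are trained with the same step size.

**Lemma 1.** *At any width $m$, with probability at least $1-\delta$, network (1) satisfies Assumption 1 with absolute constants $\beta,c_0$ and $M=C^d\delta^{-1/2}$.*

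## 4 Theory

We first treat the NTK regime (Section 4.1). We then bound the training time on uniform data (Section 4.2) and on random data (Section 4.3), and compare the two (Section 4.4).

### 4.1 NTK regime: Uniform data is optimal

Let $\kappa$ be a continuous, positive semidefinite, $O(d)$-invariant kernel, with eigenvalue $\lambda_l$ on the spherical harmonics of degree $l$. The infinite-width NTK of a fully connected network with Gaussian initialization has this form at any depth. Kernel GD on data $\nu$ and target $g$ is
$$f^0=0,\qquad f^{k+1}=f^k+\eta\int\kappa(\cdot,x)\,(g-f^k)(x)\,d\nu(x).$$

**Theorem 1.** *Let $\eta\le1/\kappa(x,x)$, and let $g$ be continuous with harmonic components $g^{(l)}$. Train on the target $g\circ O$, where $O$ is uniform in $O(d)$. Then for every probability measure $\nu$ and every $k$,*
$$\mathbb E_O\|g\circ O-f^k\|^2\ \ge\ \sum_{l\ge0}(1-\eta\lambda_l)^{2k}\|g^{(l)}\|^2,$$
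*with equality for $\nu=\mu$.*

This is the uniformity principle with no loss in constants. It also shows that no dataset makes the initial NTK of network (1) efficient at frequency $n$, because that kernel has $\lambda_n\le2^{-n}$ by (3) below.

### 4.2 Uniform data: Exponential training time

**Theorem 2.** *Suppose Assumption 1 holds and $\eta\le1/(8\beta^2)$. Let $|g|\le1$, and suppose $\int gq\,d\nu=0$ for all $q\in P_{n-1}$. Then GD on $\nu$ satisfies*
$$\|f(\theta^k;\cdot)\|_\infty\le\beta\sqrt{2M\eta k\,e^{-c_0n}}\qquad\text{whenever }\eta k\le\frac{e^{c_0n}}{32M}.$$

The hypothesis holds when $g$ is a harmonic of degree $n$ and $\nu$ is a $2n$-design. Uniform data reproduces the orthogonality between frequencies exactly, and so removes the signal that would move the parameters.

### 4.3 Random data: Polynomial training time for every target

**Assumption 2 (Data).** The pairs $(x_i,y_i)$ are independent of each other and of the initialization. For some $D\ge1$, we have $\mathbb P(\|x_i-x\|\le s)\le Ds$ for all $i$, $x$ and $s>0$.

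Any bounded density on $\mathbb S$ is allowed. The labels may be any bounded measurable function of the inputs.

**Theorem 3.** *There are absolute constants $Z_0,C_0$ with the following property. Suppose Assumption 2 holds. Let $\epsilon,\delta\in(0,\frac12)$ and*
$$Z=\max\Big\{Z_0,\ \frac{dND}{\epsilon\delta}\Big\}.$$
*Train network (1) with $m\ge Z^{C_0}$ and $\eta\le Z^{-C_0}$, and let $k_*$ be the first iteration with $\mathcal L(\theta^k)\le\epsilon$. With probability at least $1-\delta$:*

1. *The training time satisfies $\eta k_*\le Z^{80}$.*
2. *Suppose also that the $x_i$ are i.i.d. from $\pi$, that $y_i=g(x_i)$ for a 1-Lipschitz $g$ with $|g|\le1$, and that $N\ge(\epsilon\delta)^{-C_d}$. Then $\mathcal R(\theta^{k_*})\le2\epsilon$.*

With $\eta=Z^{-C_0}$, the number of iterations is polynomial. The exponents in part 1 do not depend on the dimension, and we have not optimized them.

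The proof has three steps.

1. GD nearly conserves a quantity that bounds the norm of the output layer by $2\gamma^2$ (Lemma 3).
2. If $\gamma$ is large, the features distinguish all inputs, so the gradient is not small unless the loss is.
3. If $\gamma$ is moderate, the network has moderate norm. GD can then stall only if the residuals cancel almost exactly in feature space. Given the other samples, this confines any unfitted input to one tiny ball (Lemma 5), which an independent sample avoids.

### 4.4 Uniform data vs random data

Let $g_n(x)=\frac1n\operatorname{Re}(x^{(1)}+ix^{(2)})^n$, where $x^{(1)},x^{(2)}$ are the first two coordinates. This is a 1-Lipschitz harmonic of degree $n$. Write $\mathcal R_0=\frac12\|g\|^2$ for the initial test loss of a target $g$. Our main theorem is the following.

**Theorem 4.** *Fix $d\ge2$. There are $C,c>0$, depending only on $d$, such that the following holds. Let $n\ge C$, $N\ge n^C$, $m\ge N^C$ and $\eta\le N^{-C}$, and train network (1). With probability at least $0.99$:*

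1. *(Random data.) For the target $g_n$ and $N$ i.i.d. uniform inputs, both $\mathcal L$ and $\mathcal R$ are at most $0.01\,\mathcal R_0$ at some time $\eta k\le N^C$.*
2. *(Uniform data.) For the target $g_n$ and every $2n$-design, both $\mathcal L$ and $\mathcal R$ are at least $0.99\,\mathcal R_0$ at all times $\eta k\le e^{cn}$.*
3. *(Any fixed data.) For every probability measure $\nu$, there is a 1-Lipschitz target with $\mathcal R_0\ge cn^{-d-1}$ for which $\mathcal R\ge0.99\,\mathcal R_0$ at all times $\eta k\le e^{cn}$.*

On the circle, take $N$ to be a power of two of size polynomial in $n$. Parts 1 and 2 then compare a random subset with a farthest-point subset of equal size, which is the comparison made by Wang and Gu (2025). The subset with the largest possible $h_{\min}$ is exponentially slower, for every seed. Both parts also hold for any rotation of $g_n$, and part 2 includes $\nu=\mu$. The ordering of Theorem 1 is therefore reversed.

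Part 3 concerns the worst case over Lipschitz targets. To reach test loss $\epsilon$, every deterministic rule that does not see the labels needs time $\exp(c\,\epsilon^{-1/(d+1)})$. By Theorem 3, random sampling needs time $\mathrm{poly}(1/\epsilon)$.

As $N$ grows, a random sample approaches $\mu$, with errors of order $N^{-1/2}$. The next theorem shows that the training time is the inverse square of this error.

**Theorem 5.** *Let $d=2$, $g=g_n$ and $\epsilon=\mathcal R_0/200$. Suppose $n\ge C$, $n^C\le N\le e^{cn}$, $m\ge N^C$ and $\eta\le N^{-C}$. On $N$ i.i.d. uniform inputs, with probability at least $0.9$,*
$$n^{-C}N\ \le\ \eta k_*\ \le\ n^CN.$$

The loss is an average, so this factor $N$ is in addition to the cost of each iteration.

**Remark 1 (Repairing uniform selection).** Assumption 2 does not require identical distributions. Replace each selected input by an independent uniform point within distance $s$ of it, and query the label there. This changes $h_{\min}$ by at most $2s$, and part 1 of Theorem 3 applies with $D=C_d/s$. An inverse-polynomial jitter thus restores polynomial training time while keeping the data evenly spread.

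## 5 Discussion and conclusion

For a fixed kernel, irregularities in the data cannot help on average. A network that learns its features can use them, because fitting them increases its resolution until the target becomes visible. Uniformity is therefore an exact principle in the NTK regime, but not a general one beyond it.

These results do not contradict the theorems or experiments of Wang and Gu (2025). Our lower bounds concern full-batch GD, zero initial output, noiseless labels and targets without low-frequency content on the training data. Our upper bounds are proved for network (1), and the conservation law is specific to its activation. We leave open whether random data gives polynomial time without a gain, and whether SGD or Adam escapes the stall on uniform data.

# Appendix

## A NTK regime: proof of Theorem 1

Let $Tu=\int\kappa(\cdot,x)u(x)\,d\nu(x)$ and $S=I-\eta T$. The error after $k$ steps is $S^k(g\circ O)$. Define
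$$\bar Su=\mathbb E_O\big[(S^k(u\circ O))\circ O^{-1}\big].$$
This operator is bounded on $C(\mathbb S)$ and commutes with $O(d)$. By Schur's lemma, it acts on the harmonics of degree $l$ as the scalar
$$b_l=\frac1{n_l}\sum_{j=1}^{n_l}\langle Y_{lj},S^kY_{lj}\rangle,$$
where the $Y_{lj}$ form an orthonormal basis of that space. Jensen's inequality and the density of polynomials give
$$\mathbb E_O\|S^k(g\circ O)\|^2\ge\|\bar Sg\|^2=\sum_lb_l^2\|g^{(l)}\|^2.$$
It remains to prove $b_l\ge(1-\eta\lambda_l)^k$.

If $\lambda_l=0$, the range of $T$ is orthogonal to the harmonics of degree $l$, so $b_l=1$. Otherwise $e=\sqrt{\lambda_l}\,Y_{lj}$ is a unit vector in the reproducing kernel Hilbert space of $\kappa$. On that space $T$ is self-adjoint and $0\preceq\eta T\preceq I$. Jensen's inequality for the spectral measure of $e$ gives
$$\langle Y_{lj},S^kY_{lj}\rangle=\langle e,S^ke\rangle_\kappa\ge\big(1-\eta\langle e,Te\rangle_\kappa\big)^k=\Big(1-\eta\lambda_l\int Y_{lj}^2\,d\nu\Big)^k.$$
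Average over $j$, and use convexity together with the addition theorem $\sum_jY_{lj}^2\equiv n_l$. This proves the bound. For $\nu=\mu$, the operator $T$ acts as $\lambda_l$ in degree $l$, so equality holds. ∎

## B Uniform data: proof of Lemma 1 and Theorem 2

**Proof of Lemma 1.** The functions $\sigma$ and $t^i\sigma^{(j)}(t)$, $j\ge1$, are bounded. Direct differentiation therefore gives
$$|f|+\|\nabla_\theta f\|+\|\nabla_\theta^2f\|\le C(1+\|a\|)(1+\gamma)^2\qquad\text{for }\gamma\ge\tfrac14.\tag{2}$$
This provides $\beta$.

On $B$, neuron $j$ has the form $\sigma(b+b't)$, where $t=v\cdot x\in[-1,1]$ for a unit vector $v$, and $|b'|\le2(\|w_j^0\|+1)$. The function $\sigma$ is entire, with $|\sigma(\zeta)|\le Ce^{(\operatorname{Im}\zeta)^2}$. Apply Bernstein's approximation theorem on the ellipse of parameter $e$. The neuron is then within
$$E_n(w_j^0)=\min\big\{1,\ Ce^{C\|w_j^0\|^2-n}\big\}$$
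of $P_{n-1}$ in the supremum norm.

The Gaussian tail bound gives $\mathbb E\,E_n^2\le C^de^{-4c_0n}$ for an absolute $c_0>0$. By Markov's inequality, with probability at least $1-\delta$,
$$\sum_{n\ge1}e^{2c_0n}\,\frac1m\sum_jE_n(w_j^0)^2\le C^d/\delta.$$
Since $\|a\|\le1$ on $B$, the Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma 2.** *Suppose Assumption 1 holds and $\eta\le1/(8\beta^2)$. Let $\Delta=\mathcal L(\theta^0)-\min_B\mathcal L$. If $\eta k\Delta\le1/32$, then $\|\theta^k-\theta^0\|^2\le2\eta k\Delta\le1/16$.*

*Proof.* On $B$ we have $\|\nabla\mathcal L\|\le2\beta^2$ and $\|\nabla^2\mathcal L\|\le3\beta^2$. Suppose $\theta^0,\dots,\theta^{k-1}$ lie within $1/4$ of $\theta^0$. Each step has length at most $1/4$, so $\theta^k\in B$ and the descent lemma applies to all $k$ steps. Hence
$$\|\theta^k-\theta^0\|^2\le k\eta^2\sum_{l<k}\|\nabla\mathcal L(\theta^l)\|^2\le2\eta k\big(\mathcal L(\theta^0)-\mathcal L(\theta^k)\big)\le2\eta k\Delta.$$
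The claim follows by induction. ∎

**Proof of Theorem 2.** For $\theta\in B$, let $q\in P_{n-1}$ be the best approximation to $f=f(\theta;\cdot)$. Then
$$\mathcal L(\theta^0)-\mathcal L(\theta)\le\int gf\,d\nu=\int g\,(f-q)\,d\nu\le Me^{-c_0n}.$$
Now apply Lemma 2 and the bound $|f(\theta^k;x)|\le\beta\|\theta^k-\theta^0\|$. ∎

## C Random data: proof of Theorem 3

Throughout this section, $T=Z^{80}$ and $\omega=Z^{-100}$, and $Z_0$ is large enough to absorb absolute constants.

### C.1 Feature space and conservation law

Write $\frac2\pi\arcsin t=\sum_{p\text{ odd}}c_pt^p$. The coefficients satisfy
$$\sum_pc_p=1,\qquad c_p\ge cp^{-3/2},\qquad \frac{c_p}{c_{p+2}}=\frac{(p+1)(p+2)}{p^2}\le6.$$
Let $\rho=\gamma/\sqrt{1+\gamma^2}$. In the Hilbert space $\mathcal H=\bigoplus_{p\text{ odd}}(\mathbb R^{d+1})^{\otimes p}$, define
$$\phi_\gamma(x)=\big(\sqrt{c_p}\,\rho^p\,z^{\otimes p}\big)_p,\qquad\text{so that }\|\phi_\gamma(x)\|\le1.$$
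For a standard Gaussian $w$, the arcsine formula (Williams, 1997) reads
$$\mathbb E\,\sigma(\gamma w\cdot z)\,\sigma(\gamma'w\cdot z')=\tfrac2\pi\arcsin(\rho\rho'\,z\cdot z')=\langle\phi_\gamma(x),\phi_{\gamma'}(x')\rangle.\tag{3}$$
Let $\mathcal N$ multiply the $p$th component by $p$. Then
$$\partial_\gamma\phi_\gamma=\frac{\mathcal N\phi_\gamma}{\gamma(1+\gamma^2)}.\tag{4}$$

Let $r_i^k=y_i-f(\theta^k;x_i)$ be the residuals of the finite network, and define
$$G_k=\frac1N\sum_ir_i^k\phi_{\gamma_k}(x_i),\qquad\alpha_k=\eta\sum_{l<k}G_l,\qquad F_k=\langle\alpha_k,\phi_{\gamma_k}(\cdot)\rangle.$$

**Lemma 3.** *If $C_0$ is large enough, then with probability at least $1-Z^{-2}$ over the initialization, the following hold for every dataset and all $k\le T/\eta$.*

1. $\mathcal L(\theta^{k+1})\le\mathcal L(\theta^k)-\frac\eta2\|\nabla\mathcal L(\theta^k)\|^2$.
2. $\|f(\theta^k;\cdot)-F_k\|_\infty\le\omega$ *and* $\|G_k\|^2\le\|\nabla\mathcal L(\theta^k)\|^2+\omega$.
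3. $\gamma_k\ge\frac12$ *and* $\|\alpha_k\|\le2\gamma_k^2$.

*Proof.* Let $\sigma_1(t)=t\sigma'(t)$. Both $\sigma$ and $\sigma_1$ are bounded and Lipschitz. With the stated probability,
$$\Big|\frac1m\sum_j\psi(w_j^0\cdot u)\,\sigma(w_j^0\cdot u')-\mathbb E\,\psi(w\cdot u)\,\sigma(w\cdot u')\Big|\le m^{-1/3}\tag{5}$$
for $\psi\in\{\sigma,\sigma_1\}$ and all $\|u\|,\|u'\|\le T^3$. To see this, apply Hoeffding's inequality on a net of mesh $1/m$ with at most $(3T^3m)^{2d+2}$ pairs. Extend from the net using $\frac1m\sum_j\|w_j^0\|\le Z^3$, which follows from Markov's inequality.

We proceed by induction. Suppose $\gamma_l\ge\frac12$ and $\mathcal L(\theta^l)\le\frac12$ for all $l\le k$. Then $\frac1N\sum_i|r_i^l|\le1$. For $l\le k+1$, the update rules give successively
$$|a_j^l|\le\frac{2T}{\sqrt m},\qquad|\gamma_l-\gamma_{l-1}|\le C\eta T,\qquad\tfrac14\le\gamma_l\le T^3,\qquad\|w_j^l-w_j^0\|\le\frac{T^6}m.$$
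By (2), the Hessian of $\mathcal L$ has norm at most $T^C$ between $\theta^k$ and $\theta^{k+1}$. This proves part 1.

The output weights are
$$a_j^k=\frac\eta{\sqrt m}\sum_{l<k}\frac1N\sum_ir_i^l\,\sigma(\gamma_lw_j^l\cdot z_i).$$
Substitute this into $f$ and into $\gamma\,\partial_\gamma f=m^{-1/2}\sum_ja_j\sigma_1(\gamma w_j\cdot z)$. Replace each hidden weight by its initial value, and use (5), (3) and the $\gamma$-derivative of (3). With $\omega'=T^Cm^{-1/3}$, we obtain, uniformly in $x$,
$$f(\theta^k;x)=F_k(x)+O(\omega'),\qquad\partial_\gamma f(\theta^k;x)=\langle\alpha_k,\partial_\gamma\phi_{\gamma_k}(x)\rangle+O(\omega').$$
In the same way, $\|\nabla_a\mathcal L(\theta^k)\|^2=\|G_k\|^2+O(\omega')$. This proves part 2.

For part 3, set
$$Q_k=\langle\alpha_k,\mathcal N\alpha_k\rangle,\qquad\Psi(\gamma)=\gamma^2+\tfrac12\gamma^4-\tfrac32.$$
Since $\langle G_k,\mathcal NG_k\rangle\le\max_pp\rho^{2p}\le1+\gamma_k^2$, we have
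$$Q_{k+1}-Q_k=2\eta\langle\alpha_k,\mathcal NG_k\rangle+O(T^C\eta^2).$$
By (4) and $\Psi'(\gamma)=2\gamma(1+\gamma^2)$, we also have
$$\Psi(\gamma_{k+1})-\Psi(\gamma_k)=2\eta\langle\alpha_k,\mathcal NG_k\rangle+O\big(T^C\eta(\omega'+\eta)\big).$$
Initially $Q_0=\Psi(1)=0$. Summing over the steps gives
$$|Q_{k+1}-\Psi(\gamma_{k+1})|\le T^C(m^{-1/3}+\eta)\le\omega.$$
Now $Q_{k+1}\ge0$, while $\Psi<-1$ on $[0,\frac12]$, so $\gamma_{k+1}\ge\frac12$. Also $\|\alpha_{k+1}\|^2\le Q_{k+1}\le4\gamma_{k+1}^4$. None of the exponents $C$ depends on $C_0$, so the induction closes. ∎

### C.2 Rigidity of stalled configurations

Fix a gain with $\rho\ge1/3$. For a function $F$ on $\mathbb S$, let $\|F\|_\gamma$ be the least $\|\alpha\|$ with $F=\langle\alpha,\phi_\gamma(\cdot)\rangle$. For $v\in\mathbb S$, put
$$q_v(x)=1-v\cdot x=\tfrac12\|x-v\|^2.$$

**Lemma 4.** *We have $\|1\|_\gamma\le C$ and $\|q_vF\|_\gamma\le C\|F\|_\gamma$.*

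*Proof.* The first bound follows from $1=\sqrt2\,z_{d+1}$. For the second, write
$$q_v(x)=2z_{d+1}\big((-v,1)\cdot z\big)=\langle\Xi,z^{\otimes2}\rangle,\qquad\|\Xi\|=2\sqrt2.$$
Suppose $F$ is represented by $(\alpha^{(p)})_p$. Then $q_vF$ is represented by the vector whose component of degree $p+2$ is $\sqrt{c_p/c_{p+2}}\,\rho^{-2}\,\Xi\otimes\alpha^{(p)}$. ∎

**Lemma 5 (Rigidity).** *Fix $(x_i,y_i)_{i=2}^N$, along with $A\ge1$ and $h,b_0\in(0,1]$. Let $\vartheta\le c\,b_0^2h^8/(NA)$, where $c$ is a small absolute constant. Call $x\in\mathbb S$ **bad** if $\|x-x_i\|\ge h$ for all $i\ge2$, and*
$$\Big\|b\,\phi_\gamma(x)+\sum_{i\ge2}\big(y_i-F(x_i)\big)\phi_\gamma(x_i)\Big\|\le\vartheta$$
*for some $|b|\ge b_0$ and some $F$ with $\|F\|_\gamma\le A$. Then the set of bad points has diameter at most $h$.*

*Proof.* Suppose $x,x'$ are bad, with witnesses $(b,F)$ and $(b',F')$, and suppose $\|x-x'\|>h$. Put $U=F-F'$. When the two vectors are subtracted, the labels cancel. Hence every test function $V$ satisfies
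$$\Big|bV(x)-b'V(x')-\sum_{i\ge2}U(x_i)V(x_i)\Big|\le2\vartheta\|V\|_\gamma.\tag{6}$$

First take $V=q_xq_{x'}U$. It vanishes at $x$ and $x'$, and $\|V\|_\gamma\le CA$ by Lemma 4. Moreover $U(x_i)V(x_i)\ge\frac14h^4U(x_i)^2$. Thus (6) gives
$$\sum_{i\ge2}U(x_i)^2\le CA\vartheta h^{-4}.$$

Next take $V=q_{x'}$. It vanishes at $x'$, and satisfies $0\le V\le2$ and $\|V\|_\gamma\le C$. Then (6) gives
$$\tfrac12b_0h^2\le|b|\,q_{x'}(x)\le C\vartheta+2\sum_{i\ge2}|U(x_i)|\le C\sqrt{NA\vartheta}\;h^{-2}.$$
This contradicts the choice of $\vartheta$. ∎

### C.3 Lower bound on the gradient

**Lemma 6.** *Under Assumption 2, the following holds with probability at least $1-\delta/4$. Let $\gamma\ge\frac12$, $\|\alpha\|\le2\gamma^2$ and $F=\langle\alpha,\phi_\gamma(\cdot)\rangle$. Let $r\in\mathbb R^N$ satisfy $\|r\|_N^2\ge2\epsilon$ and $|r_i-y_i+F(x_i)|\le\omega$ for all $i$. Then*
$$\Big\|\frac1N\sum_ir_i\phi_\gamma(x_i)\Big\|\ge Z^{-39}.$$

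*Proof.* **The good event.** Let $h=Z^{-3}$ and $\Lambda=60\log Z$. For $\gamma\in[\frac12,Z^4]$, the number $u=-\log\rho$ lies in $[Z^{-8}/4,1]$. Cover this interval by the grid $u_j=(1+1/\Lambda)^{-j}$, $j\ge0$, using at most $C\log^2Z$ values. Let $\bar\gamma_j$ be the corresponding gains.

Apply Lemma 5 at each $\bar\gamma_j$, with $A=Z^9$, $b_0=Z^{-1}$ and $\vartheta=Z^{-37}$. Badness is a closed condition on the data, by weak compactness of balls in $\mathcal H$, so it is measurable. Conditionally on the other samples, the bad locations for $x_i$ lie in one ball of radius $h$. Hence $x_i$ is bad with probability at most $Dh$.

By a union bound, outside an event of probability
$$N^2Dh+CNDh\log^2Z\le\delta/4,$$
we have $h_{\min}\ge h$, and no input is bad relative to the others at any $\bar\gamma_j$. We work on this event.

**Large gain.** Suppose $\gamma>Z^4$, and take an odd $p\in[Z^7,Z^7+2]$. For $i\ne i'$ we have $0\le z_i\cdot z_{i'}\le1-h^2/4$, so
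$$(z_i\cdot z_{i'})^p\le e^{-Z/4}\le\frac1{2N}.$$
By diagonal dominance, the Gram matrix of the $z_i^{\otimes p}$ is at least $\frac12I$. Also $\rho^{2p}\ge\frac12$. Keeping only the $p$th component gives
$$\Big\|\frac1N\sum_ir_i\phi_\gamma(x_i)\Big\|^2\ge\frac{c_p\,\epsilon}{2N}\ge Z^{-12}.$$

**Moderate gain.** Suppose $\gamma\le Z^4$, and choose $j$ with $u\le u_j\le(1+1/\Lambda)u$. Define $\tilde\alpha^{(p)}=e^{p(u_j-u)}\alpha^{(p)}$ for $p\le\Lambda/u$, and $\tilde\alpha^{(p)}=0$ otherwise. Then $\|\tilde\alpha\|\le e\|\alpha\|\le Z^9$.

The function $\tilde F=\langle\tilde\alpha,\phi_{\bar\gamma_j}(\cdot)\rangle$ is the truncation of $F$ at degree $\Lambda/u$, so $\|F-\tilde F\|_\infty\le\|\alpha\|e^{-\Lambda}$. Thus $\tilde r_i=y_i-\tilde F(x_i)$ satisfies $|\tilde r_i-r_i|\le Z^{-50}$.

Some index has $|\tilde r_i|\ge\sqrt\epsilon\ge b_0$. That input is not bad, so $\|\sum_i\tilde r_i\phi_{\bar\gamma_j}(x_i)\|>Z^{-37}$. Since $\bar\gamma_j\le\gamma$, comparing components gives
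$$\Big\|\sum_ir_i\phi_\gamma(x_i)\Big\|\ge\Big\|\sum_ir_i\phi_{\bar\gamma_j}(x_i)\Big\|\ge Z^{-37}-NZ^{-50}.$$
Dividing by $N\le Z$ completes the proof. ∎

**Proof of Theorem 3, part 1.** By Lemma 3, we may apply Lemma 6 at every $k<k_*$ with $\eta k\le T$. At each such step, $\|\nabla\mathcal L\|^2\ge\frac12Z^{-78}$, so the loss decreases by at least $\frac14\eta Z^{-78}$. Since $\mathcal L(\theta^0)\le\frac12$, we conclude that $\eta k_*\le2Z^{78}\le T$. ∎

### C.4 Test loss

**Lemma 7.** *In the setting of part 2, there are $\Gamma,A\le\epsilon^{-C_d}$, independent of $N$, such that on the events above:*

1. *$\|\alpha_k\|\le A$ for all $k\le k_*$;*
2. *$\|G_k\|\ge\epsilon/(4A)$ whenever $k<k_*$ and $\gamma_k>\Gamma$.*

*Proof.* Take an odd $p\in[8d/\epsilon,8d/\epsilon+2]$, and let $\Gamma=\sqrt p$. Define
$$\bar g(x)=I_p^{-1}\int g(x')(z\cdot z')^p\,d\mu(x'),\qquad I_p=\int(z\cdot z')^p\,d\mu(x')\ge C_d^{-1}p^{-(d-1)/2}.$$
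Under the density $(z\cdot z')^p/I_p$, the variable $\|x-x'\|^2/4$ has law $\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2+p)$. Hence
$$\|g-\bar g\|_\infty\le\sqrt{2d/p}\le\sqrt\epsilon/2.$$
For $\gamma>\Gamma$ we have $\rho^p\ge\frac12$, and therefore $\|\bar g\|_\gamma\le K:=2/(I_p\sqrt{c_p})$.

Let $k<k_*$ and $\gamma_k>\Gamma$. Since $\|r^k\|_N^2>2\epsilon$,
$$\langle\alpha_k,G_k\rangle=\langle r^k,F_k\rangle_N\le\langle r^k,\bar g\rangle_N+\tfrac{\sqrt\epsilon}2\|r^k\|_N-\|r^k\|_N^2+\omega\le K\|G_k\|-\tfrac\epsilon2.\tag{7}$$
Put $K'=2K^2/\epsilon+1$. The lower bound on $N$ ensures $K'\omega\le\epsilon/2$. It follows that
$$\|\alpha_{k+1}\|^2-\|\alpha_k\|^2\le\eta K'\|G_k\|^2-\tfrac{\eta\epsilon}2\le\eta K'\|\nabla\mathcal L(\theta^k)\|^2.$$
By Lemma 3, the right-hand sides sum to at most $K'$.

If instead $\gamma_k\le\Gamma$, then $\|\alpha_{k+1}\|\le2\Gamma^2+1$. So part 1 holds with $A^2=(2\Gamma^2+1)^2+K'$. Part 2 follows from (7), because $K\le A$ and $\langle\alpha_k,G_k\rangle\ge-A\|G_k\|$. ∎

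**Proof of Theorem 3, part 2.** Let $\phi_\infty$ be the feature map with $\rho=1$. Absorbing the factors $\rho^p\le1$ into $\alpha_{k_*}$ shows that $F_{k_*}$ belongs to the fixed class
$$\{\langle\alpha,\phi_\infty(\cdot)\rangle:\|\alpha\|\le A\}.$$
This class is bounded by $A$ and has Rademacher complexity at most $A/\sqrt N$. By the Rademacher bound for Lipschitz losses (Bartlett and Mendelson, 2002), with probability at least $1-\delta/4$, its training and test losses differ uniformly by at most $CA^2\sqrt{\log(4/\delta)/N}$. Replacing $F_{k_*}$ by the network costs $O(A\omega)$. The total is at most $\epsilon$ when $C_d$ is large enough. ∎

## D Separation: proof of Theorem 4

Let $g$ be 1-Lipschitz with $\|g\|_\infty\ge1/(2n)$. Then $|g|\ge1/(4n)$ on a cap of radius $1/(4n)$, so $\mathcal R_0\ge c_dn^{-d-1}$. This applies to $g_n$.

Part 1 is Theorem 3 with $\epsilon=\mathcal R_0/200$ and $\delta=0.005$. Here $Z\le N^2$ once $C$ is large enough.

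For part 2, let $\nu$ be a $2n$-design. Then $\mathcal L(\theta^0)=\mathcal R_0$ and $\int g_nq\,d\nu=0$ for all $q\in P_{n-1}$. Apply Lemma 1 with $\delta=0.005$, and then Theorem 2. We obtain
$$\|f(\theta^k;\cdot)\|_\infty\le C_de^{-c_0n/4}\le0.01\,\mathcal R_0\qquad\text{for }\eta k\le e^{c_0n/2}.$$
Since $|g_n|\le1$, neither loss decreases by more than this amount.

For part 3, note that $\dim P_n>\dim P_{n-1}$. Hence some nonzero $g\in P_n$ satisfies $\int gq\,d\nu=0$ for all $q\in P_{n-1}$. Normalize it so that $\|g\|_\infty=1/(2n)$. By Bernstein's inequality on great circles, $g$ is $\frac12$-Lipschitz in geodesic distance, and hence 1-Lipschitz. The argument for part 2 now applies to its test loss. ∎

## E Sample size: proof of Theorem 5

Here $g=n^{-1}\cos n\varphi$ and $\epsilon=1/(800n^2)$. Take $\delta=0.01$, and use $\Gamma,A$ from Lemma 7. Let
$$J=n+\lceil10(1+\Gamma^2)\log N\rceil.$$
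Since $\log N\le n$, each of $\Gamma,A,J$ is at most a fixed power of $n$. Below, $n^{O(1)}$ denotes such a power, and we take $N$ larger than all of them.

**Sampling events.** Put $e_0=1$ and $e_l=\sqrt2\cos l\varphi$. With probability at least $0.95$,
$$|\langle u,v\rangle_N-\langle u,v\rangle|\le\frac{CJ}{\sqrt N}\|u\|\|v\|\qquad\text{for all }u,v\in P_J,\tag{8}$$
and
$$|\langle g,e_l\rangle_N|\ge b:=\frac c{n^2\sqrt N}\qquad\text{for all }0\le l<n.\tag{9}$$
For (8), apply Markov's inequality to the squared Frobenius error of the empirical Fourier Gram matrix. For (9), the summands have mean zero and variance $1/(2n^2)$, and are bounded by $\sqrt2/n$. The Berry–Esseen theorem and a union bound then apply.

**Lower bound.** By Lemma 1, for every $\theta\in B$ the function $f(\theta;\cdot)$ is within $1/N$ of some $q\in P_{n-1}$. Since $\langle g,q\rangle=0$, (8) gives
$$\mathcal L(\theta^0)-\mathcal L(\theta)\le\frac{CJ}{\sqrt N}\|q\|-\frac14\|q\|^2+\frac CN\le\frac{CJ^2}N.$$
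Also $\mathcal L(\theta^0)\ge\mathcal R_0/2$, so the loss exceeds $\epsilon$ throughout $B$. Lemma 2 yields $\eta k_*\ge cN/J^2$.

**Upper bound.** Let $\Delta_k=\mathcal L(\theta^0)-\mathcal L(\theta^k)\ge0$. We claim that for $k<k_*$,
$$\|G_k\|\ge n^{-O(1)}\big(\Delta_k+1/N\big).\tag{10}$$
Lemma 7 gives this when $\gamma_k>\Gamma$, so assume $\gamma_k\le\Gamma$.

Write $F=F_k$, and let $s_l^2$ be the eigenvalue of the kernel $\langle\phi_{\gamma_k},\phi_{\gamma_k}\rangle$ at frequency $l$. An orthonormal Fourier basis function $e$ of frequency $l$ has $\|e\|_{\gamma_k}=1/s_l$. Hence
$$\|G_k\|\ge s_l\,|\langle r^k,e\rangle_N|,\qquad\sum_e\frac{\langle F,e\rangle^2}{s_{l(e)}^2}\le A^2.\tag{11}$$
We have $s_l\le\rho^l$. Lemma 4 and the angle addition formula give $s_0\ge c$ and $s_{l+1}\ge cs_l$.

Since $\rho^J\le N^{-5}$, the function $F$ is uniformly within $N^{-4}$ of $P_J$. Thus (8) also holds for $F$ and $g-F$ in the pairings below, up to an additive $N^{-2}$. Expanding the loss as in the lower bound, and using $\langle g,F\rangle\le As_n$, we get
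$$\Delta_k+\tfrac18\|F\|^2\le As_n+CJ^2/N.\tag{12}$$
Let $\bar s=\sqrt\epsilon/(2A)$. There are three cases.

*Case 1: $s_n\ge\bar s$.* By (8), $\|g-F\|^2\ge\epsilon$. By (11), the frequencies with $s_l<\bar s$ contribute at most $\epsilon/4$ to this. All other frequencies are at most $J$. So some basis function with $s_l\ge\bar s$ has $|\langle g-F,e\rangle|\ge\sqrt{\epsilon/(4J)}$. Then (8) and (11) give $\|G_k\|\ge n^{-O(1)}$.

*Case 2: $1/N\le s_n<\bar s$.* Here
$$\langle g-F,e_n\rangle\ge\frac1{\sqrt2\,n}-A\bar s\ge\frac1{2n}.$$
By (8) and (11), $\|G_k\|\ge s_n/(4n)$. Together with (12), this proves (10).

*Case 3: $s_n<1/N$.* By (12), both $\Delta_k$ and $\|F\|^2$ are at most $n^{O(1)}/N$. Let $l$ be the first frequency with $s_l\le b/(2A)$. Then $s_l\ge cb/A>1/N$, so $l<n$. By (8), (9) and (11),
$$|\langle r^k,e_l\rangle_N|\ge b-As_l-\frac{n^{O(1)}}N\ge\frac b4.$$
Therefore $\|G_k\|\ge cb^2/A\ge n^{-O(1)}/N$, which proves (10).

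Finally, let $v_k=\Delta_k+1/N\le1$. By (10) and Lemma 3, there is $H=n^{O(1)}$ such that $v_{k+1}\ge v_k+\eta v_k^2/H$ for $k<k_*$. Hence
$$\frac1{v_{k+1}}\le\frac1{v_k}-\frac\eta{2H}.$$
Since $1/v_0=N$, we conclude that $\eta k_*\le2HN$. ∎
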